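# Bounded calibrations for planar or isotropic non-convex variational problems

Claude

*Autonomous unpublished manuscript*

*Calibrations bornées pour des problèmes variationnels non convexes plans ou isotropes*

**Abstract.** Bouchitté and Fragalà showed that the infimum of
$$\int_\Omega f(u,\nabla u)\,dx,$$
with $f=f(t,z)$ convex in $z$ only, equals the supremum of a linear program over bounded divergence-free fields on $\Omega\times\mathbb R$. We study whether this supremum is attained. We assume that the Dirichlet datum is constant, that $f$ is lower semicontinuous, and that $f$ is superlinear and locally bounded in $z$, uniformly in $t$. We prove attainment for every such $f$ on convex planar domains. In any dimension, we prove it for every isotropic such $f$ on Lipschitz domains with a uniform exterior ball condition. On a general Lipschitz domain attainment may fail, and we give a necessary and sufficient condition for it. We also obtain attainment for the Cahn–Hilliard energy on smooth domains, with a wetting term of class $W^{2,\infty}$.

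## 1. Introduction

This note concerns the solvability of the dual of the problem
$$\mathcal I(f):=\inf\Big\{E_f(u):=\int_\Omega f(u,\nabla u)\,dx+\int_{\Gamma_1}\gamma(u)\,dH^{N-1}\ :\ u\in W^{1,1}(\Omega),\ u=u_0\text{ on }\Gamma_0\Big\}.\tag{1}$$
Here $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $\Gamma_1=\partial\Omega\setminus\Gamma_0$, and $f(t,z)$ need not be convex in $t$. Building on the calibration method of [1], Bouchitté and Fragalà proved that $\mathcal I(f)$ is the supremum of a flux over a convex set of bounded divergence-free fields ([4, Theorem 2.1], with complete proofs in [5]). Related convex relaxations and no-gap results are in [9,12,16].

An optimal field is called a *calibration*. The optimality conditions of [4,5] characterize global minimizers only if such a field exists, and both papers leave its existence open in general. For non-convex problems with $N>1$, the existence result [4, Theorem 3.2] requires $f=\varphi(z)+g(t)$, with $\varphi$ of linear growth and $g$ monotone. The linear growth case is developed further in [6,7]. For superlinear non-convex problems with $N>1$, we know of no general existence result in the class of bounded fields.

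Our main result (Theorem 2.1) gives a bounded calibration for superlinear integrands and constant Dirichlet data in two situations: when $N\le2$ and $\Omega$ is convex, and when $f$ is isotropic in $z$ and $\Omega$ satisfies a uniform exterior ball condition. It requires no continuity in $t$, and no smoothness, strict convexity or power growth in $z$. Together with Theorem 3.2, it applies in every dimension to the two model problems of [5]:

– the *Alt–Caffarelli problem* [2], where $f=\frac12|z|^2+\lambda\mathbf 1_{(0,+\infty)}(t)$ with $\lambda>0$ and $u=1$ on $\partial\Omega$, on any convex or $C^{1,1}$ domain;

– the *Cahn–Hilliard problem*, where $f=\varepsilon|z|^2+(1-t^2)^2-\lambda t$ and $\Gamma_1=\partial\Omega$, provided $\Omega$ is smooth and $\gamma\in W^{2,\infty}(\mathbb R)$.

The obstacle pointed out in [4, Remark 2] is the lack of an upper bound on the vertical component of the fields. We first show that such a bound costs nothing once the horizontal component is bounded. Attainment is then equivalent to the exactness of a Lipschitz truncation of $f$ (Theorem 2.2). This step combines duality and the coarea formula, as in Federer [10], with the idea from [4, Section 3.3] of bounding the constraint set and rearranging.

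We then prove that the truncation is exact, using a maximum principle for $z\cdot f_z-f$. This is the $P$-function method of Payne and Philippin [15]; see also [8,14]. For smooth isotropic integrands on mean convex domains the principle is essentially theirs. We prove the versions we need, because the constants must not depend on the ellipticity of $f$ or on its regularity in $t$.

## 2. The duality result

Throughout, $\Gamma_0$ is closed and $u_0$ is smooth. We assume that
$$f:\mathbb R\times\mathbb R^N\to[0,+\infty)\ \text{ is lower semicontinuous, and convex in }z.\tag{2}$$
The sign is only a normalization, since constants may be added to $f$. Our main growth condition is
$$\theta(|z|)\le f(t,z)\le\Theta(|z|),\tag{3}$$
where $\theta,\Theta$ are finite and nondecreasing, $\theta$ is convex, $\theta(0)=0$ and $\theta(r)/r\to+\infty$ as $r\to+\infty$. It includes the $p$-growth condition of [4] for all $p>1$. We also use the linear growth condition
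$$L|z|-a\le f(t,z)\le L|z|+b\qquad(L>0,\ a,b\ge0).\tag{4}$$

Let $f^*$ be the conjugate of $f$ in $z$. A bounded divergence-free field $\sigma=(\sigma^x,\sigma^t)$ on $\Omega\times\mathbb R$ has normal traces, and the Gauss–Green formula holds for it [3]. Its traces $\sigma^t(\cdot,t)$ on horizontal sections satisfy
$$\int_\Omega\phi\,\big(\sigma^t(\cdot,t)-\sigma^t(\cdot,s)\big)=\int_s^t\!\!\int_\Omega\sigma^x\cdot\nabla\phi\qquad\forall\phi\in C_c^\infty(\Omega).$$
Hence these traces are weakly\* continuous in $t$, and they pass to the limit under weak\* convergence of $\sigma$.

We denote by $\mathcal B(f)$ the set of bounded divergence-free fields such that $\sigma^x\cdot\nu_\Omega=-\gamma'(t)$ on $\Gamma_1\times\mathbb R$ and
$$\sigma^t\ge f^*(t,\sigma^x)\ \text{ a.e. in }\Omega\times\mathbb R,\qquad \sigma^t(\cdot,t)\ge-f(t,0)\ \text{ a.e. in }\Omega,\text{ for every }t.\tag{5}$$
This is the class of [5, Definition 3.1], with the trace inequality imposed at all levels. After setting $\sigma=0$ on a null set, the first inequality holds everywhere, as required in [4]. The dual problem is
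$$\mathcal I^*(f):=\sup_{\sigma\in\mathcal B(f)}\mathcal J(\sigma),\qquad\mathcal J(\sigma):=\int_{G_{u_0}}\sigma\cdot\nu\,dH^N+\int_{\Gamma_1}\gamma(u_0)\,dH^{N-1},$$
where $\nu$ is the downward normal to the graph $G_{u_0}$. By the *Dirichlet case* we mean $\Gamma_0=\partial\Omega$ and $u_0=0$. Then $\mathcal J(\sigma)=-\int_\Omega\sigma^t(x,0)\,dx$. Any constant datum reduces to this case by a translation in $t$.

**Theorem 2.1.** *In the Dirichlet case, let $f$ satisfy (2) and (3). Assume one of the following:*

*(i) $N\le2$ and $\Omega$ is convex;*

*(ii) $f$ depends on $z$ only through $|z|$, and $\Omega$ satisfies a uniform exterior ball condition.*

*Then*
$$\mathcal I(f)=\max_{\sigma\in\mathcal B(f)}\mathcal J(\sigma).$$
*There is an optimal field whose $L^\infty$ norm is bounded in terms of $\theta,\Theta$ in case (i), and of $\theta,\Theta,\Omega$ in case (ii).*

The proof uses the truncated integrands
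$$f_L(t,z):=\sup_{|q|\le L}\{q\cdot z-f^*(t,q)\}\le f(t,z).$$
Assume (2) and (3), and put $\theta^*(\ell)=\sup_{r\ge0}(\ell r-\theta(r))$. The function $f^*(\cdot,q)$ is upper semicontinuous, because the supremum defining it can be restricted to a ball independent of $t$. Thus $f_L$ satisfies (2). It also satisfies (4) with $a=\theta^*(L)$ and $b=\Theta(0)$. Moreover,
$$f_L(t,z)\ge\ell|z|-\theta^*(\ell)\ \text{ if }0\le\ell\le L,\qquad f_L(t,z)=f(t,z)\ \text{ if }L\ge\Theta(|z|+1).\tag{6}$$
The second property holds because the subgradients of $f(t,\cdot)$ at $z$ have norm at most $\Theta(|z|+1)$.

**Theorem 2.2.** *Consider the Dirichlet case on any bounded Lipschitz domain, and let $f$ satisfy (2).*

*(a) Under (4), we have $\mathcal I(f)=\mathcal I^*(f)$, and the supremum is attained at a field with $|\sigma^x|\le L$ and $-b\le\sigma^t\le2a+b$.*

*(b) Under (3), for every $L\ge\Theta(1)$, $L>0$,*
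$$\mathcal I(f_L)=\max\{\mathcal J(\sigma):\sigma\in\mathcal B(f),\ |\sigma^x|\le L\},$$
*and $\mathcal I(f_L)\uparrow\mathcal I(f)$ as $L\to\infty$. Hence $\mathcal I(f)=\mathcal I^*(f)$, and a calibration exists if and only if $\mathcal I(f_L)=\mathcal I(f)$ for some finite $L$.*

**Remark 1.** Under (3), a calibration forces every minimizer $u$ to be Lipschitz. Indeed, $\mathcal I(f_L)=\mathcal I(f)$ gives $f(u,\nabla u)=f_L(u,\nabla u)$ a.e., and so $\theta(|\nabla u|)\le L|\nabla u|+\Theta(0)$.

**Remark 2.** Theorem 2.1 fails on general Lipschitz domains, even for isotropic integrands in the plane. Let $\Omega=\{0<r<1,\ 0<\phi<3\pi/2\}$ in polar coordinates, and let $f=\frac12|z|^2+1-\min(t^+,1)$. Truncating competitors to $[0,1]$ shows that the solution $w\in H^1_0(\Omega)$ of $-\Delta w=1$ is a minimizer. By comparison, $w\ge\frac14(r^{2/3}-r^2)\sin(2\phi/3)$. So $w$ is not Lipschitz, and there is no calibration.

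**Remark 3.** Part (a) applies to $\sqrt{1+|z|^2}+g(t)$ for any bounded lower semicontinuous $g$, without the monotonicity required in [4, Theorem 3.2]. We do not know whether Theorem 2.1(i) extends to convex domains with $N\ge3$.

We prove Theorem 2.2 after three lemmas. The first two allow a dependence on $x$, which is needed in Section 3.3.

**Lemma 2.3.** *Let $F(x,t,z)$ be Borel, with $0\le F\le L|z|+b$. Let $u\in BV(\Omega)$ and $\eta>0$. There is $\tilde u\in W^{1,1}(\Omega)$ with the same trace as $u$ such that*
$$\int_\Omega F(x,\tilde u,\nabla\tilde u)\le\int_\Omega F(x,u,\nabla u)+L|D^su|(\Omega)+\eta.$$
*One can instead take $\tilde u\in W_0^{1,1}(\Omega)$, if $L\int_{\partial\Omega}|u|$ is added to the right-hand side.*

**Proof.** Let $A\subset\Omega$ be an open set of small measure on which $D^su$ is concentrated. Take a locally finite partition of unity $\phi_i\in C_c^\infty(A)$ of $A$, and put
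$$r_i=\rho_i*(\phi_iu)-\phi_iu,\qquad e_i=\rho_i*(u\nabla\phi_i)-u\nabla\phi_i.$$
Choose the mollifiers $\rho_i$ so that all supports stay in $A$ and $\sum_i(\|r_i\|_1+\|e_i\|_1)\le\eta'$.

Since $Dr_i=\rho_i*(\phi_iDu)-\phi_iDu+e_i$, the series $\sum r_i$ converges in the $BV$ norm. Thus $\tilde u=u+\sum r_i$ has the trace of $u$, belongs to $W^{1,1}$, and satisfies $(\tilde u,\nabla\tilde u)=(u,\nabla u)$ a.e. outside $A$. Its energy in $A$ is at most
$$L\Big(\int_A|\nabla u|+|D^su|(\Omega)+\eta'\Big)+b|A|.$$
This proves the first claim.

By [3, Lemma 5.5], there is $e\in W^{1,1}(\Omega)$ with the trace of $u$, vanishing outside an arbitrarily thin boundary layer, and with $\int|\nabla e|\le\int_{\partial\Omega}|u|+\eta'$. For the second claim take $\tilde u-e$, and use $F\le L|z|+b$ in the layer. □

Fix a smooth function $d\ge0$ on $\overline\Omega$ vanishing exactly on $\Gamma_0$. Fix a smooth $\zeta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, with $\zeta'<0$ in between. Set
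$$v_0(x,t)=\zeta\Big(\frac{t-u_0(x)}{d(x)}\Big).$$
Then $\nabla v_0\in L^1(\Omega\times\mathbb R)$, and for $0<s<1$ the set $\{v_0=s\}$ is the graph of $u_s:=u_0+\zeta^{-1}(s)d$. By the Gauss–Green formula, $\mathcal J(\sigma)$ is unchanged when $u_0$ is replaced by a smooth function with the same values on $\Gamma_0$. Averaging over the graphs of the $u_s$, we get
$$\mathcal J(\sigma)=\int_{\Omega\times\mathbb R}\sigma\cdot\nabla v_0+\int_0^1\!\!\int_{\Gamma_1}\gamma(u_s)\,dH^{N-1}ds\qquad\forall\sigma\in\mathcal B(f).\tag{7}$$

**Lemma 2.4.** *Let $F(x,t,z)\ge0$ be continuous, convex in $z$, and satisfy (4). There is a divergence-free field $\tau$ on $\Omega\times\mathbb R$, with zero normal trace on $\Gamma_1\times\mathbb R$, such that*
$$|\tau^x|\le L,\qquad F^*(x,t,\tau^x)\le\tau^t\le K:=2a+b\quad\text{a.e.},\tag{8}$$
$$\int_{\Omega\times\mathbb R}\tau\cdot\nabla v_0\ge I:=\inf\Big\{\int_\Omega F(x,u,\nabla u):u\in W^{1,1}(\Omega),\ u=u_0\text{ on }\Gamma_0\Big\}.$$

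**Proof.** We have $-b\le F^*(x,t,q)\le a$ for $|q|\le L$, and $F^*=+\infty$ otherwise. So (8) defines, at each $(x,t)$, a compact convex set containing $0$. Its support function $h\ge0$ is determined by
$$h(x,t,(z,-1))=F(x,t,z),\qquad h(x,t,(z,0))=L|z|,\qquad h(x,t,(z,1))=L|z|+K.$$
The set $\mathcal K$ of measurable fields satisfying (8) is convex and weakly\* compact. Let $\psi$ range over $C_c^\infty(\mathbb R^{N+1}\setminus(\Gamma_0\times\mathbb R))$. The minimax theorem and measurable selection give
$$\max_{\tau\in\mathcal K}\inf_\psi\int_{\Omega\times\mathbb R}\tau\cdot\nabla(v_0+\psi)=\inf_\psi\int_{\Omega\times\mathbb R}h(x,t,\nabla(v_0+\psi)).$$
The inner infimum on the left is $-\infty$ unless $\tau$ is divergence free with zero normal trace on $\Gamma_1\times\mathbb R$. So it suffices to show that the right-hand side is at least $I$.

Fix $v=v_0+\psi$. For a.e. $s\in(0,1)$, the value $s$ is regular and $S=\{v=s\}$ is a bounded smooth hypersurface of finite area. Put $n=\nabla v/|\nabla v|$. By the coarea formula, we only need
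$$\int_Sh(x,t,n)\,dH^N\ge I.\tag{9}$$
Define the vertical rearrangement
$$u(x)=\int_{\mathbb R}\big(\mathbf 1_{\{v>s\}}(x,t)-\mathbf 1_{\{t<0\}}\big)\,dt.$$
It equals $u_s$ near $\Gamma_0$. It belongs to $BV(\Omega)$, since $Du$ is the projection onto $\Omega$ of the measure $n^x\,dH^N$ on $S$. By Sard's theorem, $S_0=S\cap\{n^t=0\}$ projects onto a null set.

Over a.e. $x$ there are $2j+1$ points $(x,t_i)$ of $S$, for some $j=j(x)\ge0$. Of these, $j+1$ have $n^t<0$ and $j$ have $n^t>0$. Let $z_i=n^x/|n^t|$ at these points. The area formula gives
$$\nabla u=\sum_iz_i,\qquad|D^su|(\Omega)\le H^N(S_0),$$
$$\int_Sh(x,t,n)\,dH^N=LH^N(S_0)+\int_\Omega\Big[\sum_{n^t<0}F(x,t_i,z_i)+\sum_{n^t>0}(L|z_i|+K)\Big]dx.$$
If $j=0$, the bracket equals $F(x,u,\nabla u)$. If $j\ge1$, it is at least
$$L\sum_i|z_i|-(j+1)a+jK\ \ge\ L|\nabla u|+b\ \ge\ F(x,u,\nabla u).$$
Lemma 2.3 now yields (9). □

To deal with discontinuities in $t$, we set
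$$H^k(t,q)=\sup_{s\in\mathbb R}\{f^*(s,q)-k|t-s|\},\qquad f^k(t,\cdot)=H^k(t,\cdot)^*.$$
Then $0\le f^k\le f$, $(f^k)^*=H^k$, and $f^k$ is $k$-Lipschitz in $t$. If $f$ satisfies (3) or (4), so does $f^k$, with the same data. If $f$ is isotropic, so is $f^k$.

**Lemma 2.5.** *In the Dirichlet case, under (2) and either (3) or (4), we have $\mathcal I((f^k)_k)\to\mathcal I(f)$. Consequently $\mathcal I(f^k)$ and $\mathcal I(f_k)$ also tend to $\mathcal I(f)$.*

**Proof.** The numbers $\mathcal I((f^k)_k)$ increase to some $I_\infty\le\mathcal I(f)$. Let $\bar L=\infty$ under (3) and $\bar L=L$ under (4), and fix $0<\ell<\bar L$. For $|q|\le\ell$, the function $f^*(t,q)$ is bounded, continuous in $q$ and upper semicontinuous in $t$. Hence $H^k\downarrow f^*$ there.

Take almost minimizers $u_k$, extended by zero. They are bounded in $BV(\mathbb R^N)$, so a subsequence converges in $L^1$ and a.e. to some $u\in BV(\mathbb R^N)$. For each $j$ and $|q|\le\ell$ we have $\limsup_kH^k(u_k,q)\le H^j(u,q)$ a.e. Therefore, for every continuous field $q$ with $|q|\le\ell$, Fatou's lemma gives
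$$I_\infty\ge\liminf_k\int_\Omega\big(q\cdot\nabla u_k-H^k(u_k,q)\big)\ge\int_{\overline\Omega}q\cdot dDu-\int_\Omega f^*(u,q).$$
By Lusin's theorem, the resulting bound extends to Borel fields $q$. Optimizing separately on the absolutely continuous and singular parts, we obtain
$$I_\infty\ge\int_\Omega f_\ell(u,\nabla u)+\ell|D^su|(\Omega)+\ell\int_{\partial\Omega}|u|.$$
Now let $\ell\uparrow\bar L$, so that $f_\ell\uparrow f$. Under (3) we find $u\in W_0^{1,1}(\Omega)$ and $E_f(u)\le I_\infty$. Under (4), Lemma 2.3 gives $\mathcal I(f)\le I_\infty$.

The last assertion holds because $f^k$ and $f_k$ lie between $(f^k)_k$ and $f$. □

**Proof of Theorem 2.2.**

*Step 1: weak duality.* Let $\sigma\in\mathcal B(f)$ and $u\in W_0^{1,1}(\Omega)$. Away from $\partial\Omega$, let $\sigma_\varepsilon$ be the mollification of $\sigma$ in the variable $x$ only. Then $\sigma^t_\varepsilon$ is continuous, and $\sigma^t_\varepsilon\ge-f(t,0)$ everywhere. By Jensen's inequality, $\sigma_\varepsilon^t\ge f^*(t,\sigma_\varepsilon^x)$ for all $x$ and all $t$ outside a null set $Z$. Enlarge $Z$ so that every $t\notin Z$ is a Lebesgue point of $t\mapsto\sigma(\cdot,t)\in L^1(\Omega)$.

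With $V(x,t)=\int_0^t\sigma_\varepsilon^x(x,s)\,ds$, we have
$$\operatorname{div}[V(x,u)]=\sigma_\varepsilon^t(x,0)-\sigma_\varepsilon^t(x,u)+\sigma_\varepsilon^x(x,u)\cdot\nabla u\le\sigma_\varepsilon^t(x,0)+f(u,\nabla u).$$
The identity follows by mollifying also in $t$ and passing to the limit, since $\nabla u=0$ a.e. on $u^{-1}(Z)$. The inequality is Fenchel's inequality outside $u^{-1}(Z)$, and the trace inequality on $u^{-1}(Z)$.

Multiply by $\chi_j=\min\{1,(j\operatorname{dist}(\cdot,\partial\Omega)-1)^+\}$, integrate, and let $\varepsilon\to0$. This gives
$$-\int_\Omega\chi_j\,\sigma^t(x,0)\le E_f(u)+\|\sigma\|_\infty\int_\Omega|u||\nabla\chi_j|.$$
The last integral tends to $0$ because $u$ has zero trace. Hence $\mathcal J(\sigma)\le\mathcal I(f)$.

*Step 2: proof of (a).* Lemma 2.4, applied to $f^k$, and formula (7) give fields $\sigma_k$ with the stated bounds and with $\mathcal J(\sigma_k)\ge\mathcal I(f^k)$. They satisfy
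$$\sigma_k^t\ge H^k(t,\sigma_k^x)\ge\max\{f^*(t,\sigma^x_k),-f^k(t,0)\}\quad\text{a.e.}$$
Since $f^k(\cdot,0)$ is continuous, $\sigma_k^t(\cdot,t)\ge-f^k(t,0)\ge-f(t,0)$ for every $t$. So $\sigma_k\in\mathcal B(f)$. Any weak\* limit point $\sigma$ lies in $\mathcal B(f)$, and $\mathcal J(\sigma)\ge\mathcal I(f)$ by Lemma 2.5. Step 1 gives equality.

*Step 3: proof of (b).* For $L\ge\Theta(1)$ we have $f_L(t,0)=f(t,0)$. Thus $\mathcal B(f_L)=\{\sigma\in\mathcal B(f):|\sigma^x|\le L\}$. Apply (a) to $f_L$, and then Lemma 2.5. □

## 3. Existence of calibrations

Exactness of the truncation will follow from the next estimate. Its constants involve neither the ellipticity of the integrand nor any of its derivatives.

**Proposition 3.1.** *Let $D\subset\mathbb R^N$ be a smooth bounded open set. Let $g(t,z)\ge0$ be smooth, with $g_{zz}\ge\varepsilon\,\mathrm{Id}$ for some $\varepsilon>0$, and with $g\le\beta$ for $|z|\le1$. Let $u\in C^\infty(\overline D)$ solve*
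$$\operatorname{div}g_z(u,\nabla u)=g_t(u,\nabla u)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{10}$$

*(i) If $N\le2$ and $D$ is convex, then $|g_z(u,\nabla u)|\le\beta$.*

*(ii) Suppose that $N\ge2$, that $g$ is isotropic in $z$, that $|u|\le M$, and that the outer normal satisfies $\operatorname{div}_{\partial D}\nu\ge-\kappa$ with $\kappa\ge0$. Then $|g_z(u,\nabla u)|\le\beta e^{(\kappa+1)M}$.*

We first deduce the main theorem, and then prove the proposition in Sections 3.1 and 3.2.

**Proof of Theorem 2.1.** The case $N=1$ falls under (i), so in (ii) we take $N\ge2$. By Theorem 2.2, it suffices to find $L\ge\Theta(1)$, depending only on the stated data, such that $\mathcal I(f)\le\mathcal I(f_L)$. We may assume that $f$ is $k$-Lipschitz in $t$, provided $L$ does not depend on $k$. Indeed, we then get $\mathcal I(f^k)\le\mathcal I((f^k)_L)\le\mathcal I(f_L)$, and Lemma 2.5 applies.

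*Step 1: smooth subdomains.* Let $\delta=\operatorname{dist}(\cdot,\mathbb R^N\setminus\Omega)$, let $\delta_\eta$ be its mollification at scale $\eta$, and put $D_\eta=\{\delta_\eta>3\eta\}$. Then $\{\delta>4\eta\}\subset D_\eta\subset\{\delta>2\eta\}$. In each Lipschitz chart of $\partial\Omega$, the function $\delta$ increases at a fixed positive rate in the inward vertical direction. So, for small $\eta$, we have $|\nabla\delta_\eta|\ge c_\Omega>0$ on $\partial D_\eta$, and $D_\eta$ is smooth.

If $\Omega$ is convex, then $\delta$ is concave in $\Omega$ and $D_\eta$ is convex.

If $\Omega$ has exterior balls of radius $R_0$, then $\delta=\inf_y(|\cdot-y|-R_0)$ in $\Omega$, where $y$ runs over their centers. Hence $D^2\delta_\eta\le R_0^{-1}\mathrm{Id}$ on $\partial D_\eta$. It follows that $\operatorname{div}_{\partial D_\eta}\nu\ge-\kappa$, with $\kappa=(N-1)/(c_\Omega R_0)$.

*Step 2: a regularized problem.* Let $L\ge1$, to be fixed below. Take $v\in C_c^\infty(\Omega)$, and choose $D=D_\eta$ containing its support. With a radial mollifier $\rho_\varepsilon$ on $\mathbb R^{N+1}$, set
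$$g=f_L*\rho_\varepsilon+\varepsilon|z|^2,\qquad(k+L)\varepsilon\le1.$$
Then $g\ge0$, and $g$ is isotropic if $f$ is. Since $|f_L*\rho_\varepsilon-f_L|\le(k+L)\varepsilon$, we have
$$g\le\beta:=\Theta(1)+2\ \text{ for }|z|\le1,\qquad g\ge\ell|z|-\theta^*(\ell)-1\ \text{ for }0\le\ell\le L.\tag{11}$$

Let $u$ minimize $\int_Dg(u,\nabla u)$ in $H_0^1(D)$. For $s\ge0$, compare $u$ with $\min(u,s)$ and use (11) with $\ell=1$. This gives
$$\int_{\{u>s\}}|\nabla u|\le(\beta+\theta^*(1)+1)\,|\{u>s\}|.$$
By the Sobolev inequality, $y(s)=\int_D(u-s)^+$ satisfies $y\le C(-y')^{1+1/N}$ a.e., and $y(0)\le C|\Omega|^{1+1/N}$. So $y^{1/(N+1)}$ decreases at a definite rate until it vanishes. The same argument applies to $-u$. Hence $|u|\le M$, with $M$ depending only on $N,\theta,\Theta,|\Omega|$.

All derivatives of $f_L*\rho_\varepsilon$ of order at least one are bounded. Thus $u$ is a bounded weak solution of (10), which is uniformly elliptic with smooth coefficients and natural growth. Such solutions belong to $C^\infty(\overline D)$ [13, Chapter 4].

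*Step 3: the truncation is inactive.* Proposition 3.1 gives $|g_z(u,\nabla u)|\le L_0$, where $L_0=\beta$ in case (i) and $L_0=\beta e^{(\kappa+1)M}$ in case (ii). This constant does not depend on $L$, $k$, $\varepsilon$ or $v$. We now fix
$$R=\beta+1+\theta^*(L_0+1),\qquad L=\max\{L_0+1,\Theta(R+1)\}.$$
By (11) and convexity,
$$(L_0+1)|\nabla u|-\theta^*(L_0+1)-1\le g(u,\nabla u)\le\beta+L_0|\nabla u|.$$
So $|\nabla u|\le R$. Extend $u$ by zero. By (6) and minimality,
$$\mathcal I(f)\le E_f(u)=E_{f_L}(u)\le E_{f_L}(v)+2(k+L)\varepsilon|\Omega|+\varepsilon\int_\Omega|\nabla v|^2.$$
Let $\varepsilon\to0$. Since $E_{f_L}$ is continuous on $W_0^{1,1}(\Omega)$ and $v$ is arbitrary, we conclude that $\mathcal I(f)\le\mathcal I(f_L)$. □

To prove Proposition 3.1 we study the function
$$P=\nabla u\cdot g_z(u,\nabla u)-g(u,\nabla u).$$
It is nonpositive wherever $\nabla u=0$. For every unit vector $e$, convexity gives $\beta\ge g(u,e)\ge g_z(u,\nabla u)\cdot e-P$. Thus
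$$|g_z(u,\nabla u)|\le P+\beta.\tag{12}$$

### 3.1. Calibrations in dimensions one and two

**Proof of Proposition 3.1(i).** By (12), it suffices to show that $P\le0$. The function $u$ has a critical point in $D$. If $N=1$, equation (10) gives $P'=0$, and we are done.

Let $N=2$, and work on the set $\{\nabla u\ne0\}$. Write $z=\nabla u$ and $A=g_{zz}(u,z)$, and define the symmetric matrix
$$T=D^2u+\frac{g_{zt}\cdot z-g_t}{z\cdot Az}\,z\otimes z.$$
Let $J$ be the rotation by $\pi/2$, and let $\alpha$ be a local determination of the polar angle of $z$. Equation (10) and direct differentiation give
$$\operatorname{tr}(AT)=0,\qquad\nabla P=TAz,\qquad\nabla\alpha=|z|^{-2}TJz.$$
Every $2\times2$ matrix $B$ satisfies $JB+B^{\mathsf T}J=(\operatorname{tr}B)J$. Taking $B=TA$, we get $JTA=-ATJ$. Hence
$$\nabla\alpha=-|z|^{-2}A^{-1}J\nabla P.\tag{13}$$
The left-hand side is curl free, so
$$\operatorname{div}\big(|z|^{-2}J^{\mathsf T}A^{-1}J\,\nabla P\big)=0.$$

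Suppose that $\max_{\overline D}P>0$. If the maximum were attained in $D$, the strong maximum principle would make $P$ a positive constant. This is impossible, since $u$ has a critical point. So the maximum is attained only on $\partial D$, at some point $x_0$ with $\nabla u(x_0)\ne0$. Hopf's lemma gives $\nabla P(x_0)=c\,\nu$ with $c>0$. By (13), $J\nu\cdot\nabla\alpha<0$ at $x_0$.

On the other hand, $\nabla u$ is parallel to $\nu$ along $\partial D$. So $J\nu\cdot\nabla\alpha$ is the curvature of $\partial D$ at $x_0$, which is nonnegative. This is a contradiction. □

### 3.2. Calibrations in the isotropic case

**Proof of Proposition 3.1(ii).** Write $g(t,z)=G(t,|z|)$. On $\{\nabla u\ne0\}$, put $r=|\nabla u|$, $n=\nabla u/r$ and $m=G_r(u,r)>0$. Equation (10) reads $\operatorname{div}(mn)=G_t$, and $\nabla P=r(\nabla m-G_tn)$. The normal and tangential components of $\nabla P$ are therefore
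$$n\cdot\nabla P=-rm\operatorname{div}n,\qquad(\mathrm{Id}-n\otimes n)\nabla P=r^2G_{rr}\,(n\cdot\nabla)n.$$
Equivalently,
$$B\nabla P=(n\cdot\nabla)n-n\operatorname{div}n,\qquad B:=\frac{n\otimes n}{rm}+\frac{\mathrm{Id}-n\otimes n}{r^2G_{rr}}>0.\tag{14}$$

For fixed $t$, the map $r\mapsto rG_r-G$ starts from a nonpositive value and has derivative at least $\varepsilon r$. So we can define a smooth function $\mu(t,p)$, for $p>0$, as the value of $G_r$ at the unique $r$ where $rG_r-G=p$. As in (12), $0<\mu(t,p)\le p+\beta$. Also $m=\mu(u,P)$ wherever $P>0$.

Put $\lambda=\kappa+1$ and $c_0=\beta(e^{\lambda M}-1)$. For $c>c_0$, let $\Pi_c$ solve
$$\Pi_c'(t)=-\lambda\operatorname{sgn}(t)\,\mu(t,\Pi_c(t)),\qquad\Pi_c(0)=c.$$
This solution exists on $[-M,M]$, depends continuously on $c$, and satisfies
$$0<(c+\beta)e^{-\lambda M}-\beta\le\Pi_c\le c.$$

By (12), it suffices to prove that $P\le c_0$. Suppose not. By continuity in $c$, there is $c>c_0$ such that $Q=P-\Pi_c(u)$ has maximum $0$ on $\overline D$. Let $x_0$ be a maximum point. Then $P(x_0)>0$, so $\nabla u(x_0)\ne0$. There are three cases.

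*Case 1: $x_0\in\partial D$.* Here $n=\pm\nu$, and $\partial_\nu P=-rm\operatorname{div}_{\partial D}\nu\le\kappa rm$. Also $\partial_\nu[\Pi_c(u)]=\lambda rm$. So $\partial_\nu Q<0$, which is impossible at a maximum.

*Case 2: $x_0\in D$ and $u(x_0)=0$.* As $s\downarrow0$,
$$Q(x_0+sn)+Q(x_0-sn)=2\lambda mrs+o(s)>0.$$
This contradicts $Q\le0$.

*Case 3: $x_0\in D$ and $u(x_0)\ne0$.* Let $\lambda'=\lambda\operatorname{sgn}u(x_0)$. Near $x_0$, formula (14) gives
$$B\nabla Q=(n\cdot\nabla)n-n\operatorname{div}n+\lambda'\omega n,\qquad\omega:=\frac{\mu(u,\Pi_c(u))}{\mu(u,\Pi_c(u)+Q)}.$$
At $x_0$ we have $Q=0$ and $\nabla Q=0$, hence $\omega=1$ and $\nabla\omega=0$. Taking the scalar product with $n$ gives $\operatorname{div}n=\lambda'$ at $x_0$. Taking the divergence then gives, at $x_0$,
$$\operatorname{tr}(BD^2Q)=\operatorname{tr}\big((\nabla n)^2\big)-(\operatorname{div}n)^2+\lambda'\operatorname{div}n=\operatorname{tr}\big((\nabla n)^2\big).$$
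The right-hand side is the sum of the squared principal curvatures of the level set of $u$ through $x_0$. It is positive, because the sum of these curvatures is $\lambda'\ne0$. This contradicts $D^2Q(x_0)\le0$. □

### 3.3. Calibrations in the Cahn–Hilliard case

For a quadratic gradient term and a more regular potential, we can also treat wetting terms and non-constant Dirichlet data.

**Theorem 3.2.** *Let $\Omega$ and $u_0$ be smooth. Let $\Gamma_0$ and $\Gamma_1$ be unions of components of $\partial\Omega$, either of which may be empty. Let $\gamma\in W^{2,\infty}(\mathbb R)$ and $f(t,z)=\frac12|z|^2+W(t)$. Assume that $W$ is either bounded and Lipschitz, or locally Lipschitz with $W'(t)\operatorname{sgn}t\to+\infty$ as $|t|\to\infty$. Then*
$$\mathcal I(f)=\max_{\sigma\in\mathcal B(f)}\mathcal J(\sigma).$$

**Proof.**

*Step 1: reduction to bounded $W$.* Suppose that $W$ is of the second type. Choose a smooth $\psi$ with $\partial_\nu\psi=1+\|\gamma'\|_\infty$ on $\partial\Omega$. After adding a constant to $\psi$, we have $\psi\ge|u_0|$ and
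$$W'(t)\operatorname{sgn}t\ge1+\|\Delta\psi\|_\infty\qquad\text{for a.e. }t\text{ with }|t|\ge\min\psi.$$
Let $m=2\|\gamma\|_\infty+\frac12\|\nabla\psi\|_\infty^2$. Let $\hat W\le W$ be the continuous function which equals $W$ for $|t|\le\max\psi+m$ and is constant on each of the two remaining half-lines. Let $\hat f=\frac12|z|^2+\hat W$.

For an admissible $u\in H^1(\Omega)$, put $v=\min\{(u-\psi)^+,m\}$. Estimating separately where $v<m$ and where $v=m$, and then integrating by parts, we get
$$E_{\hat f}(u)-E_{\hat f}(\min\{u,\psi\})\ge\int_\Omega\big(\nabla\psi\cdot\nabla v+\|\Delta\psi\|_\infty v\big)-\int_{\Gamma_1}v\,\partial_\nu\psi\ge0.$$
The same argument applies to $\max\{u,-\psi\}$. Hence $\mathcal I(\hat f)=\mathcal I(f)$, and both infima can be computed on functions with $|u|\le\psi$. Since $\mathcal B(\hat f)\subset\mathcal B(f)$, it suffices to construct the field for bounded Lipschitz $W$.

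*Step 2: weak duality.* For either type of $W$, formulas (5) and (7) give $\mathcal J(\sigma)\le\int_0^1E_f(u_s)\,ds$. Replace $u_0$ by any smooth admissible $u$, replace $d$ by $\eta d$, and let $\eta\to0$. We get $\mathcal J(\sigma)\le E_f(u)$. By density, $\mathcal J(\sigma)\le\mathcal I(f)$.

*Step 3: the truncation is exact.* From now on $W$ is bounded and Lipschitz. Put $\Phi(s)=\int_0^{|s|}\min(r,1)\,dr$. We have $|\gamma(t+s)-\gamma(t)-\gamma'(t)s|\le C\Phi(s)$. The trace inequality in $W^{1,1}$, applied to $\Phi(v)$, gives a constant $C_1$ such that
$$\int_{\Gamma_1}|\gamma(w+v)-\gamma(w)-\gamma'(w)v|\le C_1\int_\Omega\big(|v|+\min(|v|,1)|\nabla v|\big)\qquad\forall v,w\in W^{1,1}(\Omega).\tag{15}$$
Set $\Lambda=\operatorname{Lip}W+C_1+\frac12C_1^2$. Given an admissible $u\in W^{1,1}(\Omega)$, let $w$ minimize
$$\int_\Omega\Big(\tfrac12|\nabla w|^2+\Lambda|w-u|\Big)+\int_{\Gamma_1}\gamma(w)$$
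among $H^1$ functions equal to $u_0$ on $\Gamma_0$. Then
$$|\Delta w|\le\Lambda,\qquad(w-u)\Delta w=\Lambda|w-u|,\qquad\partial_\nu w=-\gamma'(w)\ \text{ on }\Gamma_1.$$

Testing with $w-u_0$, or with $w$ minus its mean if $\Gamma_0=\emptyset$, bounds $\|\nabla w\|_2$ independently of $u$. The $W^{2,q}$ estimates for the Dirichlet and Neumann Laplacian [11, Chapter 2] give
$$\|\nabla w\|_{W^{1,q}}\le C_q(1+\|\nabla w\|_q)\qquad(2\le q<\infty),$$
because $\|\gamma'(w)\|_{W^{1,q}}\le C(1+\|\nabla w\|_q)$. After finitely many Sobolev embeddings we obtain $|\nabla w|\le R$, with $R$ independent of $u$.

Let $L=R+C_1$ and $v=u-w$. In the definition of $f_L(u,\nabla u)$, choose
$$q=\nabla w+C_1\min(|v|,1)\frac{\nabla v}{|\nabla v|},$$
with $q=\nabla w$ where $\nabla v=0$. This gives
$$f_L(u,\nabla u)\ge f(w,\nabla w)+\nabla w\cdot\nabla v+C_1\min(|v|,1)|\nabla v|-\big(\tfrac12C_1^2+\operatorname{Lip}W\big)|v|.$$
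Moreover,
$$\int_\Omega\nabla w\cdot\nabla v=\Lambda\int_\Omega|v|-\int_{\Gamma_1}\gamma'(w)v.$$
Combining these with (15), we get $E_{f_L}(u)\ge E_f(w)\ge\mathcal I(f)$.

*Step 4: construction of the field.* Take a smooth field $X$ on $\overline\Omega$ equal to $\nu_\Omega$ on $\Gamma_1$ and to $0$ on $\Gamma_0$. Put
$$Y(x,t)=\big(\gamma'(t)X(x),\,-\gamma(t)\operatorname{div}X(x)\big),\qquad\tilde f(x,t,z)=f(t,z)+Y(x,t)\cdot(z,-1).$$
The field $Y$ is bounded and divergence free. For every $u\in W^{1,1}(\Omega)$,
$$\int_\Omega Y(x,u)\cdot(\nabla u,-1)=\int_\Omega\operatorname{div}(\gamma(u)X)=\int_{\Gamma_1}\gamma(u).\tag{16}$$
After adding a constant to $W$, the integrand $\tilde f$ satisfies (3) uniformly in $x$. Its truncation $F$ at level $L+\|Y^x\|_\infty$ satisfies the assumptions of Lemma 2.4, and $F\ge f_L+Y\cdot(z,-1)$. By (16) and Step 3, that lemma provides a field $\tau$ with $\int\tau\cdot\nabla v_0\ge\mathcal I(f)$.

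Set $\sigma=\tau-Y$. This field is bounded and divergence free, and its normal trace on $\Gamma_1\times\mathbb R$ is $-\gamma'$. Since $\tilde f^*(x,t,q)=f^*(t,q-Y^x)+Y^t$, it satisfies the first inequality in (5). The second follows from the continuity of $W$. So $\sigma\in\mathcal B(f)$. Finally, (7) and (16) give
$$\mathcal J(\sigma)=\int_{\Omega\times\mathbb R}\tau\cdot\nabla v_0\ge\mathcal I(f),$$
and Step 2 shows that $\sigma$ is optimal. □

## References

[1] G. Alberti, G. Bouchitté, G. Dal Maso, The calibration method for the Mumford–Shah functional and free-discontinuity problems, Calc. Var. Partial Differ. Equ. 16 (2003) 299–333.

[2] H.W. Alt, L.A. Caffarelli, Existence and regularity for a minimum problem with free boundary, J. Reine Angew. Math. 325 (1981) 105–144.

[3] G. Anzellotti, Pairings between measures and bounded functions and compensated compactness, Ann. Mat. Pura Appl. 135 (1983) 293–318.

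[4] G. Bouchitté, I. Fragalà, Duality for non-convex variational problems, C. R. Acad. Sci. Paris, Ser. I 353 (2015) 375–379.

[5] G. Bouchitté, I. Fragalà, A duality theory for non-convex problems in the Calculus of Variations, Arch. Ration. Mech. Anal. 229 (2018) 361–415; arXiv:1607.02878.

[6] G. Bouchitté, M. Phan, A duality recipe for non-convex variational problems, C. R. Mécanique 346 (2018) 206–221.

[7] G. Bouchitté, M. Phan, Calibrations for minimal surfaces with free boundary and Cheeger-type problems, arXiv:2511.03322.

[8] L. Caffarelli, N. Garofalo, F. Segala, A gradient bound for entire solutions of quasi-linear equations and its consequences, Commun. Pure Appl. Math. 47 (1994) 1457–1473.

[9] G. Fantuzzi, I. Tobasco, Sharpness and non-sharpness of occupation measure bounds for integral variational problems, arXiv:2207.13570.

[10] H. Federer, Real flat chains, cochains and variational problems, Indiana Univ. Math. J. 24 (1974) 351–407.

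[11] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

[12] M. Korda, R. Rios-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.

[13] O.A. Ladyzhenskaya, N.N. Ural'tseva, Linear and Quasilinear Elliptic Equations, Academic Press, New York, 1968.

[14] L. Modica, A gradient bound and a Liouville theorem for nonlinear Poisson equations, Commun. Pure Appl. Math. 38 (1985) 679–684.

[15] L.E. Payne, G.A. Philippin, On maximum principles for a class of nonlinear second-order elliptic equations, J. Differ. Equ. 37 (1980) 39–48.

[16] T. Pock, D. Cremers, H. Bischof, A. Chambolle, Global solutions of variational models with convex regularization, SIAM J. Imaging Sci. 3 (2010) 1122–1145.
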